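# The Price of Unknown Neighbor Limits in Multi-Robot Collision Avoidance with Given Separating Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much clearance a heterogeneous team of double integrators must give up because each robot knows only its own acceleration and speed limits. The benchmark is a centralized planner that knows all limits and keeps neighbors apart along given separating directions. Sensing is exact and synchronous with period $\tau$, and $\beta$ bounds all speed limits. For $N$ robots on a fixed neighbor graph and a horizon of $H$ samples, we construct a safety filter that uses one exchange of messages between neighbors per sample. From any state the planner can save, it leaves the nominal controllers untouched for as long as the planner could still save the team. Once it intervenes, it keeps control. With limits enlarged by a factor $1+\varepsilon\le2$, it loses at most $e^{35/\varepsilon}\beta\tau\ln(NH)$ of clearance. Over general graphs and time-varying directions, both the logarithm of $N$ and an exponential in $1/\varepsilon$ are necessary, and for $\varepsilon=0$ the unavoidable loss can be linear in $N$. A version with neighbor disks protects all pairs for all time, against a more conservative stopping benchmark. For constant directions, a simultaneously started evasive maneuver with no messages loses at most $300\beta\tau\ln N$, using three times the acceleration and $5/3$ times the speed.

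## I. INTRODUCTION

A safety filter should leave a robot team's controllers alone until a collision can no longer be prevented otherwise. The ideal is to know the viability kernel, the set of all states from which the team can be saved, and to act only at its boundary. Hamilton–Jacobi methods pursue this ideal for two or three vehicles [1], [2]. In a large heterogeneous team there is an obstacle besides computation. Whether a robot can give way depends on the agility of its neighbors, of their neighbors, and so on, and no robot has this information.

Wang, Ames and Egerstedt [3] approached the problem with pairwise barrier certificates. They divide each constraint between two robots in proportion to their acceleration limits, and replace an unknown limit by a conservative estimate learned from observed motion. They left open what to do when the constraints conflict. Wu et al. [4] showed that these certificates admit states from which collision is unavoidable, and that no fixed derating repairs this for all team sizes.

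Later work follows two main routes. The first improves the sharing of a given certificate, by optimal allocation computed from the joint state [5], by distributed optimization [6], or by feeding back observed accelerations [7]. The second secures feasibility through prescribed backup maneuvers [8]–[11], and so certifies only the states that those maneuvers can save. Distributed predictive filters [12] search over maneuvers, but solve a network-wide optimization problem at each step. To our knowledge, no earlier filter with one-hop information and private limits has been shown to be as permissive as the viability kernel of an arbitrarily large team.

This paper gives such a filter when the directions along which neighbors stay apart are given. Following the idea of resource augmentation [13], we allow the robots slightly larger limits than the planner and ask how much clearance they lose. There are three contributions.

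First, with a reserve $\varepsilon$, a local filter can wait until the state has left the viability kernel and still lose only $e^{O(1/\varepsilon)}\ln(NH)$ reaction distances $\beta\tau$. The bound does not involve the acceleration limits, their ratios, or the diameter of the graph, and it needs no strict feasibility. The difficulty is that robots keep moving while they negotiate, and learn of danger at different times. We resolve it by blending plans from many time scales into a backup that depends only weakly on the time at which it is triggered.

Second, for constant directions, every state that the planner can save is saved up to $O(\beta\tau\ln N)$ without any messages, at three times the acceleration and $5/3$ times the speed.

Third, we prove that on general graphs the logarithm of $N$, the reserve, and the exponential dependence on $1/\varepsilon$ are all necessary. We also show that local control cannot match a planner that chooses passing sides freely.

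Section II prepares an optimization tool. Section III constructs the filter, and Section IV treats evasion without messages. Section V contains the lower bounds, and Section VI concludes.

## II. BACKGROUND: PRICES FOR SHARED CONSTRAINTS

The robots will settle shared constraints by attaching a price to each one. The iteration below combines Sherman's area-convex regularizer [14], [15] with an optimistic update [16], and its rate is the one known from [14]. We prove the form we need, which uses one local exchange per step and no global normalization.

Let $z$ consist of finitely many blocks $z_b\in\mathbb R^d$, each owned by one robot. Robot $i$ chooses its blocks from a nonempty compact convex set $V_i$, on which every block has norm at most one. Put $V=\prod_iV_i$. There are $m$ constraints $r_c(z)\le0$, each involving two blocks. Write

$$r_c(z)=r_c(0)+\sum_{b\in c}w_{cb}\cdot z_b,\qquad q_c(z)=\tfrac12\sum_{b\in c}\|z_b\|^2,$$

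where $\|w_{cb}\|\le1$. Let $\theta=1/30$, $z^0=0$, $r^n=r(z^n)$ and $q^n=q(z^n)$. For $n\ge1$ set

$$
\begin{aligned}
\lambda^n_c&=\exp\Big[\theta\Big(\sum_{l=1}^{n-1}r^l_c+r_c^{n-1}-q_c^{n-1}\Big)\Big],\qquad \Lambda^n=\sum_{l=1}^n\lambda^l,\\
z^n&\in\operatorname*{argmin}_{z\in V}\ \Lambda^n\cdot r(z)+\lambda^n\cdot q(z).
\end{aligned}\tag{1}
$$

The minimization separates over robots. Robot $i$ needs only $V_i$ and the earlier iterates of the robots with which it shares a constraint.

**Lemma II.1.** *If some $z^*\in V$ has $r(z^*)\le0$, then $\sum_{n=1}^Kr_c^n\le30\ln(2m)$ for every $c$ and $K$.*

*Proof.* Fix $K$. Later iterates play no role, so redefine $z^{K+1}=z^*$. Put

$$\eta^n=q(z^n-z^{n-1}),\quad \ell^n=r^n+q^n-q^{n+1},\quad \xi^n=r^n-r^{n-1}+q^{n-1}-q^{n+1}.$$

The objective in (1) has quadratic part $\lambda^n\cdot q$. Its value at $z^{n+1}$ therefore exceeds its minimum over $V$ by at least $\lambda^n\cdot\eta^{n+1}$. Rearranging gives

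$$\lambda^n\cdot(\ell^n+\eta^{n+1})\le\Lambda^n\cdot r^{n+1}-\Lambda^{n-1}\cdot r^n,$$

and hence

$$\sum_{n=1}^K\lambda^n\cdot(\ell^n+\eta^{n+1})\le\Lambda^K\cdot r(z^*)\le0.\tag{2}$$

The following bounds hold componentwise. We have $0\le q^n\le1$ and $|r^n-r^{n-1}|\le4$, and comparison with $z^*$ gives $r^0\le2$ and $r^n\le4$. Both $|r^n-r^{n-1}|$ and $|q^n-q^{n-1}|$ are at most $2\sqrt{\eta^n}$. Thus

$$|\xi^n|\le5,\qquad(\xi^n)^2\le24\eta^n+12\eta^{n+1},\qquad\lambda^{n+1}\le e^{9\theta}\lambda^n\le1.35\lambda^n.$$

Let $\mu^n=\exp[\theta(\sum_{l=1}^nr^l-q^{n+1})]$. Then $\mu^0\le1$, $\mu^n=\lambda^ne^{\theta\xi^n}$ and $\mu^{n-1}=\lambda^ne^{\theta(\xi^n-\ell^n)}$. Since $e^x\ge1+x$ always, and $e^x\le1+x+0.6x^2$ for $|x|\le1/6$,

$$\mu^n-\mu^{n-1}\le\theta\lambda^n\big(\ell^n+0.48\eta^n+0.24\eta^{n+1}\big).$$

Sum over $n$ and $c$. Because $0.48\cdot1.35+0.24<1$, inequality (2) yields

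$$\sum_c\mu_c^K\le m+0.48\,\theta\,\lambda^1\cdot\eta^1\le1.02m.$$

Therefore $\sum_{n=1}^Kr^n_c\le30\ln(1.02m)+1\le30\ln(2m)$. ∎

## III. HETEROGENEOUS SAFETY FILTERS

### A. Problem Formulation

Consider $N\ge2$ robots in $\mathbb R^d$ with $\dot p_i=v_i$ and $\dot v_i=u_i$. Robot $i$ has a compact convex input set $U_i=-U_i$ and a speed limit $\beta_i\le\beta$. Balls, boxes, segments and $U_i=\{0\}$ are all allowed. The sampling times $0,\tau,\dots,H\tau$, with $H\ge1$, are called *instants*.

*Definition 1:* A trajectory of robot $i$ is *$\rho$-admissible* if $u_i\in\rho U_i$ almost everywhere and $\|v_i\|\le\rho\beta_i$. It is *admissible* if this holds with $\rho=1$.

The nominal controllers are arbitrary, except that they produce admissible motion. Pairs that must be kept apart are the *links* of a graph, and linked robots are *neighbors*. For each instant $t$, a link carries a given unit vector $n_{ij}(t)=-n_{ji}(t)$ and has the *gap*

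$$g_{ij}(t)=n_{ij}(t)\cdot\big(p_i(t)-p_j(t)\big)-D_s,$$

where $D_s>0$ is the safety distance. A motion *loses at most $\delta$* if all gaps are at least $-\delta$ at all instants. If the motion is also $\rho$-admissible, neighbors stay at least $D_s-\delta-\rho\beta\tau$ apart throughout. A loss can thus be paid for by enlarging $D_s$.

In a single lane the direction is that of the lane. In general the directions encode a passing schedule, and every collision-free motion has nonnegative gaps along its own lines of sight.

*Definition 2:* The team's state at instant $a$ is *viable* if some admissible motion from it has nonnegative gaps at all instants in $[a,H\tau]$.

This extends the pairwise certificate of [3] to the whole team. That certificate is the viability condition for two robots along their current line of sight, in continuous time and without speed limits.

*Definition 3:* A controller is *local* if it operates as follows. At each instant, robot $i$ measures the positions and velocities of itself and its neighbors, and reads the messages they sent at the previous instant. It then deterministically chooses new messages and its input signal for the coming period. Its prior knowledge consists of its identifier, its own limits, the directions of its own links, and the common constants $D_s,\beta,\tau,N,H$.

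In all constructions and proofs we choose the time unit so that $\tau=1$.

### B. Decentralized Filter on a Fixed Graph

Fix $0<\varepsilon\le1$, and let $R=\lceil e^{10/\varepsilon}\rceil$ and $L=R^3+3$. The filter has three parts.

*1) Plans.* For every scale $k\ge0$ with $R^k\le H$ and every $l\ge0$, the team runs $R^k$ steps of (1), one per instant, starting at time $lR^k$. The *window* of this run consists of the instants $t$ with $0\le t-lR^k\le LR^k$. For each $t$ in the window, robot $i$ owns the block

$$\frac{x_i(t)-p_i(lR^k)}{\beta LR^k},$$

where $x_i$ ranges over the admissible trajectories from its state at time $lR^k$. The constraints are $-g_{ij}(t)/(\beta LR^k)\le0$, and there are at most $m=N^2H$ of them.

The *plan* $x_i^{k,l}$ is the average of the $R^k$ trajectories that robot $i$ selects. It is admissible. At time $(l+1)R^k$, both ends of each link test whether their plans satisfy

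$$g_{ij}(t)\ge-\delta_0\ \text{ throughout the window},\qquad\delta_0=30\beta L\ln(2m).\tag{3}$$

By Lemma II.1, a run that starts from a viable state and is completed by all robots passes every test. The tolerance is the same at all scales, because a longer window receives proportionally more steps.

*2) Alarms.* Robot $i$ follows its nominal controller until the first instant $a_i$ at which one of its tests fails or it receives an alarm. From then on it sends alarms and follows the backup $B_i(\cdot\,;a_i)$ defined next. It completes the runs with $l=0$ and abandons the others. Its neighbors are alarmed by the time they would miss an iterate, and their alarm times differ from $a_i$ by at most one.

*3) Backups.* For an instant $a$, let $\vartheta_k(a)=\max\{0,a/R^k-2\}$ and define

$$y_i^k(t;a)=\sum_l\big(1-|\vartheta_k(a)-l|\big)_+\,x_i^{k,l}(t).$$

Every plan with positive weight satisfies

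$$a-3R^k<lR^k\le a,\qquad\text{and either }l=0\text{ or }(l+1)R^k<a.\tag{4}$$

Let $y_i^{-1}(t;a)=p_i(a)+(t-a)v_i(a)$ denote coasting. Write $s=t-a$. For $0\le s\le R$ the backup is $y_i^{-1}$. For $k\ge0$ and $R^{k+1}\le s\le R^{k+2}$ it is

$$B_i(t;a)=(1-\chi)\,y_i^{k-1}+\chi\,y_i^k,\qquad\chi=\psi(\log_Rs-k-1),\tag{5}$$

where $\psi(x)=3x^2-2x^3$.

Scale $k\ge0$ is used only for $R^{k+1}\le s\le R^{k+3}$. By (4), each plan is therefore finished before it is needed and is used only within its window.

**Lemma III.1.** *Suppose robot $i$ is not alarmed before instant $a$.*

*(a) $B_i(\cdot\,;a)$ starts from the robot's state at $a$ and is $(1+\varepsilon)$-admissible.*

*(b) $B_i(t;a)$ is within $\beta L$ of a convex combination of values $x_i^{k,l}(t)$ of plans satisfying (4). The weights depend only on $a$ and $t$.*

*(c) If the robot is not alarmed at $a$ either, then $\|B_i(t;a+1)-B_i(t;a)\|\le3\beta L$ at all instants $t\ge a+1$.*

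*Proof.* Extend each plan, and the coasting trajectory, backward in time by the robot's actual trajectory. The extensions are admissible, and so is each $y_i^k$.

(a) Position and velocity are continuous because $\psi'(0)=\psi'(1)=0$. On the interval in (5), put $f=y_i^k-y_i^{k-1}$. By (4), $f$ and $\dot f$ vanish at time $\max\{0,a-3R^k\}$, which precedes $t$ by at most $1.1s$. Since $\ddot f\in2U_i$ and $\|\dot f\|\le2\beta_i$,

$$\dot f\in2.2s\,U_i,\qquad f\in1.21s^2\,U_i,\qquad\|f\|\le2.2\beta_is.$$

From $|\psi'|\le1.5$, $|\psi''|\le6$ and $\ln R\ge10/\varepsilon$ we get $|\dot\chi|\le0.15\varepsilon/s$ and $|\ddot\chi|\le0.21\varepsilon/s^2$. Hence

$$\ddot B_i=(1-\chi)\ddot y_i^{k-1}+\chi\ddot y_i^k+2\dot\chi\dot f+\ddot\chi f\in(1+0.66\varepsilon+0.26\varepsilon)U_i.$$

In the same way, $\|\dot B_i\|\le(1+0.33\varepsilon)\beta_i$.

(b) For $s\ge R^2$ the backup is itself such a combination. For $s\le R^2$ it is a convex combination of coasting and the single plan $y_i^0=x_i^{0,\max\{0,a-2\}}$. These two differ by at most $2\beta(R^2+2)\le\beta L$.

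(c) Write $B_i(t;a)=\sum_k\omega_k(s)\,y_i^k(t;a)$. The difference to be bounded equals

$$\sum_k\omega_k(s-1)\big[y_i^k(t;a+1)-y_i^k(t;a)\big]+\sum_k\big[\omega_k(s-1)-\omega_k(s)\big]y_i^k(t;a).$$

The second sum vanishes unless $[s-1,s]$ lies in one of the intervals in (5). Its norm is then at most $\frac{0.15}{s-1}\cdot2.2\beta s\le\beta$.

In the first sum, a nonzero weight implies $s\le R^{k+3}$. For $k=-1$ the bracket has norm at most $2\beta s\le2\beta L$. For $k\ge0$, the numbers $\vartheta_k(a)$ and $\vartheta_k(a+1)$ differ by $0$ or $R^{-k}$, and both lie in $[l,l+1]$ with $l=\lfloor\vartheta_k(a)\rfloor$. The bracket is therefore zero or has norm

$$R^{-k}\|x_i^{k,l+1}(t)-x_i^{k,l}(t)\|\le2\beta R^{-k}(t-lR^k)\le2\beta L.$$

Adding the two bounds proves (c). ∎

Part (c) removes the need for global agreement. An alarm may take arbitrarily long to cross the team, but each link pays for only one sample of delay.

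**Theorem III.2.** *Let $0<\varepsilon\le1$. For any graph, directions and limits, and any viable initial state, the filter above is local and has the following properties.*

1. *No robot departs from its nominal input before there has been an instant at which the state is not viable.*
2. *Every trajectory is $(1+\varepsilon)$-admissible.*
3. *The motion loses at most $e^{35/\varepsilon}\beta\tau\ln(NH)$.*

*Proof.* The first alarm comes from a failed test of a run that all robots completed. That run started earlier, from a state that was not viable. This proves 1), and 2) is Lemma III.1(a).

For 3), fix a link $ij$ and an instant $t$, and let $a=\min\{a_i,a_j,t\}$. The plans with $l=0$ satisfy (3), since the initial state is viable. All other plans in (4) were tested on this link before time $a$, and passed. The gap is affine in the positions, and both robots use the same weights. By Lemma III.1(b), the points $B_i(t;a)$ and $B_j(t;a)$ thus have gap at least $-\delta_0-2\beta L$.

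These points are the actual positions, except that one of the two robots may have been alarmed at $a+1$. Lemma III.1(c) gives

$$g_{ij}(t)\ge-\delta_0-5\beta L\ge-100\beta L\ln(NH),$$

where we used $8\le2m\le(NH)^3$. Finally, $100L\le101e^{30/\varepsilon}\le e^{35/\varepsilon}$. ∎

At each instant a robot solves $O(1+\log H)$ convex problems in its own trajectory. It transmits planned positions and an alarm bit, and never estimates another robot's limits.

### C. Filters with Neighbor Disks

The construction also applies to roaming teams with no final time. Let $T\ge4\tau$ be a commonly known multiple of $\tau$ such that each $U_i$ contains the ball of radius $\beta_i/T$. Every robot can then stop within time $T$. Two robots are now neighbors whenever they are within $D_s+10\beta T$. At each such instant $a$ they select a direction $n_{ij}(a)$ by any common rule, for example the line of sight used in [3].

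*Definition 4:* The team is *stoppable* at instant $a$ if some admissible motion $x$ from its state is at rest from time $a+T$ on and satisfies

$$n_{ij}(a')\cdot\big(x_i(a+s)-x_j(a+s)\big)\ge D_s\tag{6}$$

for all pairs within $D_s+8\beta T$ at time $a$, all multiples $s$ of $\tau$ in $[0,T]$, and all instants $a'\in[a-\varepsilon s,a]$.

The stopping maneuver must thus tolerate slightly outdated directions. This is no extra requirement when directions are constant. While the team moves admissibly, the pairs in (6) were neighbors at $a'$, so these directions exist.

**Theorem III.3.** *Let $0<\varepsilon\le1$, and let the team be stoppable at time $0$. There is a local filter for this setting that produces $(1+\varepsilon)$-admissible motion and does not intervene before there has been an instant at which the team is not stoppable. For all pairs and all $t\ge0$,*

$$\|p_i(t)-p_j(t)\|\ge D_s-e^{35/\varepsilon}\beta\tau\ln(NT/\tau).$$

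*Each robot is at rest from time $T$ after its own intervention.*

*Proof.* We modify the filter. Plans must be at rest from time $T$ after their start. A run of scale $k$ uses the constraints (6) with $s\le\min\{LR^k,T\}$, and we take $m=N^2T^2$ in (3).

If $T\ge R^2$, the largest scale is the $k^*$ with $R^{k^*+2}\le T<R^{k^*+3}$, and the backup equals $y_i^{k^*}$ for all $s\ge R^{k^*+2}$. Lemma III.1 still holds. The only new case is scale $k^*$ in part (c), where consecutive plans never differ by more than $2\beta(R^{k^*}+T)\le2\beta LR^{k^*}$.

If $T<R^2$, only scale $0$ is run and the backup is plain braking. The lemma then holds with the single plan $y_i^0$, since no plan or backup travels farther than $\beta T$.

In both cases the backup is at rest for $s\ge T$, and robots that share a constraint remain neighbors throughout the run. The claim about intervention follows as before. To prove safety, fix a pair and an instant $t$, and let $a=\min\{a_i,a_j,t\}$. There are two cases.

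1) *The distance at time $a$ is at most $D_s+6\beta T$.* Every plan in (4) started within time $T$ before $a$, so this pair was constrained in it. If $a<t$, the two alarm times differ by at most one. The proof of Theorem III.2 therefore applies once the plans in Lemma III.1(b) share a tested direction. This is clear when there is only one plan. Otherwise, let $k$ be the largest scale in use and put $a'=\max\{0,a-3R^k\}$. A plan in use that started at $a_0$ has

$$0\le a_0-a'\le3R^k\le\varepsilon\min\{t-a_0,T\}.$$

Hence its position at time $t$ was tested in the direction $n_{ij}(a')$. The distance at $t$ is at least $D_s-\delta_0-5\beta L$.

2) *The distance at time $a$ exceeds $D_s+6\beta T$.* Suppose it is first at most this value at an instant $t_1\in(a,t]$. One robot is already sending alarms, so both are alarmed by $t_1+1$ and at rest by $t_1+1+T$. After time $t_1-1$ the distance changes by at most $4\beta(T+2)\le6\beta T$, so it stays above $D_s$.

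Between instants at most a further $2\beta$ is lost. Since $2m\le(NT)^3$, the total is within the stated bound. ∎

## IV. EVASION WITH UNKNOWN LIMITS AND NO MESSAGES

Property 1) of Theorem III.2 requires messages. If two silent robots coast toward each other, each must allow that the other is agile enough to keep the state viable until contact, so neither may brake in time. Once evasion has begun, however, the motion itself carries enough information.

Consider a fixed graph with constant directions, and let all robots start evading at time $0$. They coast during $[0,1]$. Let $t_k=4^k$. During the epoch $[t_k,4t_k]$, robot $i$ aims at a target $y_i$ for its position at time $10t_k$, chosen from

$$Y_i^k=\big\{y:\ y-p_i(0)-10t_kv_i(0)\in50t_k^2U_i,\ \ \|y-p_i(0)\|\le10t_k\beta_i\big\}.$$

Each epoch starts a new run of (1), with one step per sample and

$$z_i=\frac{y_i-p_i(0)}{10\beta t_k},\qquad r_{ij}=\frac{D_s-n_{ij}\cdot(y_i-y_j)}{10\beta t_k}.$$

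A step simply projects $\sum_j\Lambda^n_{ij}n_{ij}\big/\sum_j\lambda^n_{ij}$ onto the rescaled set $Y_i^k$. The robot then holds the input

$$u_i=\frac{2}{45t_k^2}\big(y_i-p_i(t_k)-9t_kv_i(t_k)\big)\tag{7}$$

for one sample. Its neighbors read $u_i$ from its change of velocity and recover $y_i$ from (7). If the targets were constant in each epoch, they would be the control points of a quadratic spline. The proof below adapts the convex hull property of such splines [17].

**Theorem IV.1.** *Let the graph be fixed and the directions constant, and let the initial state be viable with $H=\infty$. Under (7), for all $t\ge0$, all robots and all links,*

$$u_i\in3U_i,\qquad\|v_i\|\le\tfrac53\beta_i,\qquad g_{ij}(t)\ge-300\beta\tau\ln N.$$

*Proof.* The planner's positions at time $10t_k$ lie in the sets $Y_i^k$ and satisfy $r\le0$. Lemma II.1 therefore applies in every epoch.

Consider any scalar or vector signal that obeys, in epoch $k$,

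$$\ddot x=\frac2{45t_k^2}\big(\zeta(t)-x(t_k)-9t_k\dot x(t_k)\big).$$

Put $c_k=x(t_k)+\frac32t_k\dot x(t_k)$, $\sigma=(t-t_k)/(3t_k)\in[0,1]$ and $Z(t)=\int_{t_k}^t\zeta$. Let $\bar\zeta$ be the mean of $\zeta$ on $[t_k,t]$. Integration gives

$$\dot x(t)=(1-\sigma)\dot x(t_k)+\frac{2\sigma}{15t_k}(\bar\zeta-c_k),\tag{8}$$

$$x(t)=(1-\sigma)^2x(t_k)+\big(2\sigma-\tfrac65\sigma^2\big)c_k+\frac2{45t_k^2}\int_{t_k}^tZ,\tag{9}$$

$$c_{k+1}=\frac2{45t_k^2}\Big(\int_{t_k}^{4t_k}Z+6t_kZ(4t_k)\Big)=\frac2{45t_k^2}\int_{t_k}^{4t_k}(10t_k-t)\zeta(t)\,dt.\tag{10}$$

The last expression is a weighted average of $\zeta$. We use these identities three times.

1) *Acceleration.* Take $x=p_i-p_i(0)-tv_i(0)$, so that $\zeta\in50t_k^2U_i$ and $c_0=\dot x(t_0)=0$. By (10), $c_k\in\frac{25}8t_k^2U_i$. By (8) at $\sigma=1$, $\dot x(t_k)\in\frac{85}{48}t_kU_i$. Hence

$$u_i=\frac{2(\zeta-c_k)}{45t_k^2}-\frac{\dot x(t_k)}{3t_k}\in\Big(\frac{85}{36}+\frac{85}{144}\Big)U_i\subseteq3U_i.$$

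2) *Speed.* Take $x=p_i-p_i(0)$, so that $\|\zeta\|\le10\beta_it_k$. Then $\|c_k\|\le\frac52\beta_it_k$, directly for $k=0$ and by (10) afterward. Induction in (8) gives $\|\dot x\|\le\frac53\beta_i$.

3) *Clearance.* Take $x=g_{ij}$, so that $\zeta=-10\beta t_kr_{ij}$. Let $m$ be the number of links and $\kappa=30\beta\ln(2m)$. Lemma II.1 gives $Z\ge-10t_k\kappa$ at the instants, and hence between them. Thus $c_{k+1}\ge-4\kappa$ by (10). Initially $c_0\ge-5\beta\ge-4\kappa$, and $x\ge-2\beta$ on $[0,1]$. If $x(t_k)\ge-5\kappa$, then (9) gives

$$x(t)\ge-\kappa\big[5(1-\sigma)^2+8\sigma-\tfrac{24}5\sigma^2+\tfrac43\sigma\big]=-\kappa\big[5-\tfrac23\sigma+\tfrac15\sigma^2\big]\ge-5\kappa.$$

Since $2m\le N^2$, we have $5\kappa\le300\beta\ln N$. ∎

Table I compares the three controllers. Each uses the robot's own limits and the measured states of its neighbors.

**TABLE I.** Setting and information of the three controllers

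| Theorem | Role | Directions | Messages | Common constants besides $D_s,\beta,\tau$ |
|---|---|---|---|---|
| III.2 | filter, fixed graph | scheduled | one hop | $\varepsilon,N,H$ |
| III.3 | filter, neighbor disks | chosen online | one hop | $\varepsilon,N,T$ |
| IV.1 | evasion, fixed graph | constant | none | none |

## V. LIMITS OF LOCAL CONTROL

The first two bounds concern the model of Section III-A in the plane. Messages may be arbitrarily long, and the controller may intervene at once. We say that a controller *guarantees $(\rho,\delta)$* if it produces $\rho$-admissible motion and loses at most $\delta$ from every viable initial state of every team of $N$ robots. Smaller teams are padded with isolated robots. The loss is measured by the gaps, and the graphs need not be disk graphs.

By induction on $K$, a robot's motion up to time $K$ depends only on the data of the robots within $K$ links of it. The first proof exploits this with a graph of large girth, a standard device in distributed computing [18]. Related locality bounds for static linear programs appear in [19].

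**Theorem V.1.** *Let $\rho\ge1$, $N\ge64$ and $H\ge\log_2N$. A local controller that guarantees $(\rho,\delta)$ has*

$$\delta\ge\tfrac16\beta\tau\big(\lfloor\log_2N\rfloor-5\big).$$

*This holds even for constant directions and states that are viable for all time.*

*Proof.* Let $K=\lfloor\log_2N\rfloor-4$. Finite 3-regular graphs of arbitrarily large girth exist [20]. Passing to a double cover, take a bipartite one, $\Gamma$, of girth above $2K+2$. By König's theorem its edges have a proper coloring by $c\in\mathbb Z_3$. Let $e_0,e_1,e_2$ be planar unit vectors with sum zero.

Place a robot at each vertex. For each edge $vw$ of color $c$, with $v$ in the first part, add a *hub* $h$ and a *pusher* $o$. Link $h$ to $v,w,o$ with directions $e_c,e_{c+1},e_{c+2}$. The pusher has input set $\{0\}$ and velocity $\frac\beta2e_{c+2}$. All other robots start at rest and have the disk of radius $\beta$ as input set. All speed limits are $\beta$.

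Place $h$ and $o$ so that the three initial gaps are $0$, $0$ and $\beta/2$. This is possible because $e_c$ and $e_{c+1}$ are independent. With $z$ denoting displacement, the gaps at time $t$ are

$$e_c\cdot(z_h-z_v),\qquad e_{c+1}\cdot(z_h-z_w),\qquad e_{c+2}\cdot z_h-\tfrac\beta2(t-1).\tag{11}$$

The subteam belonging to any subtree of $\Gamma$ is viable for all time. To see this, let $\phi(t)=\beta t^2/8$ for $t\le2$ and $\phi(t)=\beta(t-1)/2$ afterward. Root the tree and keep the root at rest. Displace every other vertex, together with the hub of its parent edge, by $-2\phi e$, where $e$ is the direction of the link between those two robots. This motion is admissible. Distinct directions have inner product $-\frac12$. Hence a hub's gap to the child is $0$, its gap to the parent is $0$ or $\phi$, and its gap to the pusher is $\phi-\beta(t-1)/2\ge0$.

For each edge of $\Gamma$, run the controller on the subtree of vertices within distance $K$ of that edge. This team has fewer than $3\cdot2^{K+2}<N$ robots. The four robots of the central edge have the same $K$-link neighborhoods as in the full team. Thus a vertex has the same displacement $z_v(K)$ in the three runs in which it is central.

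Add (11) at time $K$ over all edges. The hub terms cancel, and so do the vertex terms, because each vertex meets all three colors. The mean of all these gaps is $-\beta(K-1)/6$, so some run loses at least $\beta(K-1)/6$. ∎

The next construction forces an early choice and then amplifies it. A robot at full speed can recover a delay only at the rate $\varepsilon\beta$, so a wrong choice survives about $1/\varepsilon$ doublings of time.

**Theorem V.2.** *Let $\varepsilon\ge0$ and suppose $X=\min\{N/4,\sqrt H,2^{1/(4\varepsilon)}\}\ge2$, where the last entry is infinite for $\varepsilon=0$. A local controller that guarantees $(1+\varepsilon,\delta)$ for time-varying directions has $\delta\ge X\beta\tau/48$.*

*Proof.* Let $K=2^J$ be the largest power of two not exceeding $X$. Put $M=J+K+1$ and $t_j=2^jK$. Link robots $-M,\dots,-1,1,\dots,M$ in a path. Then $2M\le4K\le N$ and $t_J=K^2\le H$.

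The robots move on straight rails, alternately horizontal and vertical. Each starts at its speed limit $\beta$, and its input set is the segment of half-length $4\beta$ along its rail. Let $\xi_j(t)$ be the lag of robot $j$ behind coasting. For any $t'\ge1$, an admissible robot can build the lag $\beta t'$ by time $t'$ and then hold it, using a triangular profile of $\dot\xi_j$ with peak $2\beta$. Under the controller, $\dot\xi_j\ge-\varepsilon\beta$.

Consecutive rails are perpendicular. At one chosen instant, the gap of a link can therefore be made equal to any expression $(w_i\xi_i+w_j\xi_j-w_0)/(w_i^2+w_j^2)^{1/2}$. The direction fixes the coefficients, and the initial offset along that direction fixes $w_0$. Make the perpendicular offset very large and use the initial line of sight at all other instants, so that those gaps are always positive. Since the graph is a path, these choices are independent. In this way impose

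$$
\begin{aligned}
\xi_1+\xi_{-1}&\ge\beta K&&\text{at time }t_0,\\
\xi_{\pm(j+1)}&\ge2\xi_{\pm j}&&\text{at time }t_j,\quad1\le j\le J,\\
\xi_{\pm(j+1)}&\ge\xi_{\pm j}&&\text{at time }t_J,\quad J<j<M.
\end{aligned}
$$

Form two teams by replacing either $U_M$ or $U_{-M}$ with $\{0\}$. Both are viable. The arm containing the modified robot coasts. In the other arm, the $j$-th robot builds the lag $\beta t'$ by time $t'=t_{\min\{j-1,J\}}$ and holds it.

Robots $\pm1$ are more than $K$ links from both ends, so up to time $K$ they move identically in the two teams. By the first constraint, one of them has lag at least $\beta K/2-\delta$ at time $K$. Say it is robot $1$, and consider the team with $U_M=\{0\}$.

Let $\nu_j=\xi_{j+1}(t_j)/(\beta t_j)$. For $1\le j\le J$,

$$\xi_{j+1}(t_j)\ge2\big(\xi_j(t_{j-1})-\varepsilon\beta t_{j-1}\big)-3\delta,$$

so $\nu_j\ge\nu_{j-1}-\varepsilon-3\delta/(2^j\beta K)$. Since $J\varepsilon\le\frac14$, this gives $\nu_J\ge\frac14-4\delta/(\beta K)$.

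On the other hand, $\xi_M=0$ and the last $K$ links give $\xi_{J+1}(t_J)\le2K\delta$, that is, $\nu_J\le2\delta/(\beta K)$. Hence $\delta\ge\beta K/24\ge\beta X/48$. ∎

Together with the upper bounds, these results settle the order of the worst-case loss on fixed graphs:

- For fixed $\varepsilon>0$ and $\log_2N\le H\le N^{O(1)}$, it is $\Theta(\beta\tau\log N)$. The loss in Theorem IV.1 also has optimal order.
- The best constant that can replace $e^{35/\varepsilon}$ in Theorem III.2 is $e^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$. To see this, take $K=2^{\lfloor1/(4\varepsilon)\rfloor}$, $N=4K$ and $H=K^2$.
- With no reserve, $N\ge8$ and $H\ge N^2$, it is at least $N\beta\tau/192$.

It remains to explain why the planner is held to given directions.

**Proposition V.3.** *Fix any $\rho\ge1$, $\tau>0$ and finite range for sensing and messages. For every deterministic controller with this range that produces $\rho$-admissible motion, there is a planar team that a centralized planner keeps $D_s$ apart forever, but in which the controller lets two robots come within $2D_s/3$.*

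*Proof.* Place immobile robots at $(jD_s,0)$ for all integers $j$ in a long interval, except $j=3,5,\dots,2n-1$. This is a wall with $n-1$ gates. Below it, $n$ robots travel upward side by side at speed $\beta/2$, with abscissas $2D_s,4D_s,\dots,2nD_s$. They have speed limit $\beta$ and can accelerate only sideways. They reach the wall at a time $t^*$, independent of $n$, that is late enough for a sideways shift by $D_s$. The wall is too long to bypass.

Removing the wall robot at $j=1$, or the one at $j=2n+1$, lets all movers pass by shifting the same way. With both present, at time $t^*$ either some mover is within $2D_s/3$ of a wall robot, or two movers are within $D_s/3$ of the same gate center. In both cases some pair is within $2D_s/3$.

By time $t^*$, information has traveled a distance bounded independently of $n$. For large $n$, one of the two removable robots therefore has no influence on this pair. Removing it gives the required team. ∎

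## VI. CONCLUSION AND FUTURE WORK

Once separating directions are given, heterogeneous robots do not need to know or estimate one another's limits. With any fixed reserve of acceleration and speed, a local filter can wait as long as a fully informed planner could. It pays a logarithmic number of reaction distances, and on general graphs this order is optimal. For constant directions, a larger reserve makes messages unnecessary during evasion.

Several questions remain. The constants in Section III are far too large for direct use, so those results are scaling laws, and no simulations or experiments are reported here. All results assume exact sensing and a common clock. The filters do not return control to the nominal controllers, and an alarm spreads through the whole connected team. Making the intervention local and temporary is a natural next step. Finally, the lower bounds leave open whether the logarithm is needed on planar disk graphs, and the smallest reserve for a simple law such as (7) is not known.
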